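\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\calD}{\mathcal D}
\newcommand{\Dalg}{\mathcal D_{\mathrm{alg}}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calL}{\mathcal L}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}
\newcommand{\Ent}{\mathsf S}
\newcommand{\En}{\mathsf E}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{Sharp Exponents for the Finite Expression $L^2$-Approximation\\ of Bounded Harmonic Functions on a High-Dimensional Slab}
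\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Yang approximate solutions of the Laplace Dirichlet problem on a half-space of $\RR^d$, on an interior slab, by finite expressions of cost polynomial in $d$ and $1/\e$. We show that in the worst case this requires evaluating the sine at extremely large arguments, and we determine how large. Consider boundary data bounded by one, a slab over the unit cube at distance $\kappa$ from the boundary, and worst-case $L^p$ error $\e$ with $1\le p\le2$. Let $\e\to0$ with $\log(1/\e)=O(d)$. We prove that the solutions have metric entropy $W^{1+o(1)}$, where $W=W(d,\e)$ is obtained by maximizing a von Neumann entropy over states of constant density on an interval. With arbitrary real constants, the optimal cost of expressions built from arithmetic and ReLU is $W^{1/2+o(1)}$. If the sine and the exponential are added, polynomial cost requires a sine argument whose integer part has $W^{1-o(1)}$ digits, and a single sine with $W^{1+o(1)}$ such digits suffices. The lower bounds hold for $1$-Lipschitz data and every $p\ge1$. For $\e=1/d$, one has $\log W\sim(\log d)^3/(\pi\kappa)^2$.

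\noindent\textbf{Keywords.} finite expressions, lower bounds, harmonic functions, metric entropy, curse of dimensionality.
\end{abstract}

\section{Introduction}

Many solutions of high-dimensional partial differential equations can be approximated at a cost that is polynomial in the dimension $d$ and the reciprocal accuracy $1/\e$. For ReLU networks, results of this kind usually assume that the data already have approximations of polynomial size; see \cite{GH} for elliptic problems. Liu and Yang \cite{LY} avoid this assumption by using the finite expressions of \cite{LiangYang}. These are built from arithmetic, ReLU, $\sin$, and $2^{(\cdot)}$, with arbitrary real constants and unit cost per operation. Their Theorem~7.1 gives polynomial cost for the Poisson extension of any bounded H\"older datum to a half-space, in $L^p$ on a slab at distance $\kappa$ from the boundary.

Finite precision is left aside in \cite{LY}. On the slab, however, the solution is analytic, and each boundary frequency is damped exponentially. One may therefore hope to keep the polynomial bound without the sine, or with sines of moderate arguments only. We ask whether this is possible, and what the optimal cost is if it is not.

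Periodic operations on unbounded ranges are known to increase expressive power greatly \cite{YZ,Yar21,SYZ}. Recent work accounts for this by charging for the bits of the constants \cite{MX,Voz} or by bounding their magnitude \cite{LSYZ}. Here the constants remain free, as in \cite{LY}. The closest result on the size of the solution class is due to K\"uhn, Mayer, and Ullrich \cite{KMU}. Their estimates for periodic Gevrey spaces apply to Poisson extensions of \emph{periodic, square-integrable} data, and give the linear widths up to constant factors in the exponent. They rest on counting lattice points in balls; see also \cite{MO,DLS}. We treat bounded data without periodicity, find the exact exponent, and pass from entropy to operation counts.

The answer is expressed through
\begin{equation}\label{eq:W}
W=W(d,\e)\coloneqq\exp\bigl(n\,h(\alpha)\bigr),\qquad n\coloneqq d-1,\qquad L\coloneqq\log(1/\e),\qquad \alpha\coloneqq\frac{L^2}{\kappa^2n}.
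\end{equation}
Here $h(\alpha)$ is the largest von Neumann entropy of a state on $L^2([0,1])$ with constant density and kinetic energy at most $\alpha$. We let $\e\to0$ with $L=O(d)$. Then
\begin{equation}\label{eq:regimes}
\log W\sim
\begin{cases}
(\pi\kappa)^{-2}L^2\log(d/L^2)&\text{if }\alpha\to0\quad\text{(Case I)},\\
h(\alpha_*)\,d&\text{if }\alpha\to\alpha_*\in(0,\infty)\quad\text{(Case II)},\\
\frac12\,d\log(L^2/d)&\text{if }\alpha\to\infty\quad\text{(Case III)}.
\end{cases}
\end{equation}
Consider the worst case over data bounded by one, with $p\in[1,2]$. Theorem~\ref{thm:entropy} shows that the solutions have metric entropy $W^{1+o(1)}$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal cost with arithmetic and ReLU is $W^{1/2+o(1)}$. For $\e=d^{-b}$ with $b>0$, this cost is
\[
\exp\Bigl(\Bigl(\frac{b^2}{2\pi^2\kappa^2}+o(1)\Bigr)\log^3d\Bigr),
\]
and it becomes exponential in $d$ exactly when $L$ reaches the order $\sqrt d$. With the sine and the exponential, the least number of digits in the integer part of the largest sine argument is $W^{1+o(1)}$ at polynomial cost. At cost $W^\vartheta$ with $0<\vartheta<1/4$, it is $W^{1-2\vartheta+o(1)}$.

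The entropy is not given by counting modes. In Case~II, $W$ is exponentially smaller than the number of Neumann modes of the cube whose damping factor exceeds $\e$. For the upper bound, we use boundedness of the data to add an arbitrary potential of mean zero to the one-dimensional Laplacian. For the lower bound, we take the sign of a Gaussian field of constant variance as boundary datum. The two bounds meet by convex duality. This duality between densities and potentials is familiar from density functional theory at positive temperature \cite{Mermin,MP}.

To pass from entropy to cost, we adapt the counting method of Warren \cite{Warren}, Goldberg and Jerrum \cite{GJ}, and Karpinski and Macintyre \cite{KM}, keeping track of the range of the periodic operations. The matching construction combines Kronecker substitution with a splitting in the spirit of \cite{PS}. Extracting the digits of a constant goes back to \cite{BMM}. It was used for a square-root saving in fixed dimension in \cite{Yar18}, and together with the sine in \cite{YZ}.

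Two gaps remain. For $p>2$ the lower bounds hold unchanged, but our upper exponents are larger by a factor $p^2/4$. If the exponential is allowed and sine arguments are bounded, we only locate the optimal cost between $W^{1/4-o(1)}$ and $W^{1/2+o(1)}$.

Section~\ref{sec:conv} fixes the model and studies $h$. Section~\ref{sec:entropy} computes the entropy. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for finite expressions.

\section{Conventions}\label{sec:conv}

We use the cost model of \cite[Section~2]{LY}. A finite expression $\Phi$ is a sequence of gates. Each gate applies an operation to input coordinates, real constants, or earlier gates, and $\Cost(\Phi)$ is the number of gates. The dictionaries are
\[
\Dalg\coloneqq\{+,-,\times,/,\max\{0,\cdot\}\},\qquad
\calD_0\coloneqq\Dalg\cup\{\sin,2^{(\cdot)}\},\qquad
\calD_\sigma\coloneqq\calD_0\cup\{\sigma\},
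\]
where $\sigma(x)=\operatorname{dist}(x,2\ZZ)$ for $x\ge0$ and $\sigma(x)=x/(1-x)$ for $x<0$, as in \cite{SYZ}. Clipping to an interval takes $O(1)$ gates from $\Dalg$.

Fix $\kappa\in(0,1)$, and put $Q\coloneqq[0,1]^n$ and $D\coloneqq Q\times[\kappa,1]$. This is a translate of the slab in \cite{LY}. Denominators must not vanish on $D$. Let $q(\Phi)$ be the number of gates $\sin$ and $2^{(\cdot)}$. The \emph{phase length} of $\Phi$ is
\[
\ell(\Phi)\coloneqq\lceil\log_2(2+A)\rceil,
\]
where $A$ is the largest absolute value on $D$ of the argument of a gate $\sin$ or $\sigma$, and $A=0$ if there is no such gate. Constants and other intermediate values are unrestricted.

Let $\calB_d$ be the set of measurable $g\colon\RR^n\to[-1,1]$, and let $\calL_d$ be the set of $1$-Lipschitz $g\colon\RR^n\to[-\frac12,\frac12]$. The data in \cite[Theorem~7.1]{LY} are bounded by $C_gd^\beta$. After division by this number, they form a class between $\calL_d$ and $\calB_d$, for every choice of the H\"older parameters. Our results thus apply to that class with $\e/(C_gd^\beta)$ in place of $\e$.

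Let $Z$ and $\xi$ be independent standard Gaussian variables in $\RR^n$ and $\RR$, and put $P_tg(x)\coloneqq\EE[g(x+\sqrt tZ)]$. The vector $Z/|\xi|$ has the Cauchy law, so the Poisson extension of $g$ is
\begin{equation}\label{eq:subordination}
u_g(x,y)=\EE\bigl[P_{y^2/\xi^2}\,g(x)\bigr].
\end{equation}
For $S\subseteq\{1,\dots,n\}$ write $\partial_S=\prod_{i\in S}\partial_i$. Then $t^{|S|/2}\partial_SP_tg(x)=\EE[g(x+\sqrt tZ)\prod_{i\in S}Z_i]$. For $g\in\calB_d$, Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\sum_St^{|S|}\,|\partial_SP_tg(x)|^2\le1\qquad\text{for all }x\in\RR^n,\ t>0.
\end{equation}
We also have
\begin{equation}\label{eq:gradient}
|u_g|\le1,\qquad|\nabla_xu_g|\le1/y,\qquad|\partial_yu_g|\le2/y.
\end{equation}
The second bound follows from \eqref{eq:subordination} and \eqref{eq:bessel}. For the third, the density $y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$ of $y^2/\xi^2$ has logarithmic $y$-derivative $(1-y^2/t)/y$, and $\EE|1-\xi^2|\le2$.

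A \emph{state} is an operator $\rho=\sum_jr_j\,e_j\otimes e_j$ on real $L^2([0,1])$, with orthonormal $e_j$, with $r_j>0$, and with $\sum_jr_j=1$. Its entropy, energy, and density are
\[
\Ent(\rho)\coloneqq-\sum_jr_j\log r_j,\qquad
\En(\rho)\coloneqq\sum_jr_j\norm{e_j'}_2^2\in[0,\infty],\qquad
\rho(x,x)\coloneqq\sum_jr_je_j(x)^2.
\]
We call $\rho$ \emph{flat} if its density equals $1$ almost everywhere, and we define
\[
h(a)\coloneqq\sup\{\Ent(\rho):\rho\text{ is flat and }\En(\rho)\le a\},\qquad a\ge0.
\]
For $V\in L^\infty([0,1])$, let $H_V=-\partial^2+V$ with Neumann boundary conditions. Since $\tr e^{-\theta H_0}<\infty$ for all $\theta>0$, the following standard facts apply; see \cite{Wehrl} and \cite[Chapter~11]{Holevo}. The set $\calK_a$ of states of energy at most $a$ is convex and compact in trace norm, and $\Ent$ is finite, concave, and continuous on it. For $\theta>0$, the Gibbs principle states that
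\begin{equation}\label{eq:gibbs}
\max_{\En(\rho)<\infty}\Bigl[\Ent(\rho)-\theta\En(\rho)-\theta\int_0^1V(x)\rho(x,x)\dd x\Bigr]=\log\tr e^{-\theta H_V},
\end{equation}
and that the only maximizer is $e^{-\theta H_V}/\tr e^{-\theta H_V}$.

\begin{lemma}\label{lem:h}
The supremum defining $h$ is attained. The function $h$ is concave and nondecreasing, $h(0)=0$, and for $a>0$,
\begin{equation}\label{eq:dual}
0<h(a)=\inf\Bigl\{\theta a+\log\tr e^{-\theta H_V}:\ \theta>0,\ V\in L^\infty([0,1]),\ \int_0^1V=0\Bigr\}.
\end{equation}
Moreover, $h(a)\sim\pi^{-2}a\log(1/a)$ as $a\to0$, and $h(a)\sim\frac12\log a$ as $a\to\infty$.
\end{lemma}

\begin{proof}
Flat states form a closed convex set, and the only state of energy zero is the projection onto constants. This gives the assertions before \eqref{eq:dual}. By \eqref{eq:gibbs}, $h(a)$ is at most the infimum in \eqref{eq:dual}.

For the converse, let $U$ range over bounded functions of mean zero, and put
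\[
F_U(a)\coloneqq\max_{\rho\in\calK_a}\Bigl[\Ent(\rho)-\int_0^1U(x)\rho(x,x)\dd x\Bigr].
\]
The infimum over $U$ of the bracket is $\Ent(\rho)$ if $\rho$ is flat and $-\infty$ otherwise. Since $\calK_a$ is compact, the minimax theorem \cite{Sion} gives $h(a)=\inf_UF_U(a)$. The function $F_U$ is finite, concave, nondecreasing, and unbounded on $[0,\infty)$. It therefore has a supergradient $\theta>0$ at $a$. By \eqref{eq:gibbs},
\[
F_U(a)=\theta a+\sup_{a'\ge0}\,[F_U(a')-\theta a']=\theta a+\log\tr e^{-\theta H_{U/\theta}}.
\]
This proves the equality in \eqref{eq:dual}.

The eigenvalues of $H_0$ are $\pi^2j^2$, $j\ge0$. Taking $V=0$ and $\theta=\pi^{-2}\log(1/a)$ gives $h(a)\le\pi^{-2}a\log(1/a)+2a$ for $a\le\frac12$. Taking $\theta=1/a$ gives $h(a)\le1+\log(1+\sqrt a)$.

Two flat states give the matching lower bounds. First, let $\psi(x)=\pi^{-1}\sqrt{2a}\cos(\pi x)$ and
\[
\rho_a^{(1)}\coloneqq\cos\psi\otimes\cos\psi+\sin\psi\otimes\sin\psi.
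\]
The two functions are orthogonal by symmetry about $\frac12$. This state has energy $\int(\psi')^2=a$ and eigenvalues $1-r$ and $r$, where $r=\int\sin^2\psi\in(0,1)$. Thus $h(a)>0$, and $r\sim a/\pi^2$ as $a\to0$. Second, let $\rho_a^{(2)}$ be the normalized projection onto the $1$-periodic trigonometric polynomials of degree at most $j_a\coloneqq\lfloor\sqrt a/(2\pi)\rfloor$. It has energy at most $a$ and entropy $\log(2j_a+1)$.
\end{proof}

The density constraint always matters. The maximizer for $F_0(a)$ is a Gibbs state of $H_0$. Its density is proportional to $1+\sum_{j\ge1}e^{-\theta\pi^2j^2}(1+\cos2\pi jx)$, which is not constant. Hence $h(a)<F_0(a)$ for $a>0$. By the law of large numbers for the Gibbs weights and the continuity of $F_0$, the cube $Q$ has at least $e^{nF_0(a)-o(n)}$ Neumann eigenvalues below $na$. This is the comparison with mode counting made in the introduction.

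From now on, asymptotic statements refer to an arbitrary sequence of pairs $(d,\e)$ with
\begin{equation}\label{eq:limit}
\e\to0,\qquad L=O(d),\qquad\kappa\text{ fixed},
\end{equation}
and inequalities are asserted for all sufficiently late terms. By passing to subsequences, we may assume in the proofs that one of the three cases of \eqref{eq:regimes} holds. Lemma~\ref{lem:h} proves \eqref{eq:regimes}, and in each case
\begin{equation}\label{eq:negligible}
d/\e=W^{o(1)}\qquad\text{and}\qquad\log W=O(d\log d).
\end{equation}
The letter $C$ denotes absolute constants that may change from line to line.

\section{Metric entropy of the solution class}\label{sec:entropy}

For $\calG\subseteq\calB_d$, let $\calH_p(\calG,\eta)$ be the logarithm of the least number of closed balls of radius $\eta$ in $L^p(D)$ that cover $\{u_g:g\in\calG\}$.

\begin{theorem}\label{thm:entropy}
Let $p\in[1,2]$ and $\calL_d\subseteq\calG_d\subseteq\calB_d$. Under \eqref{eq:limit}, $\calH_p(\calG_d,\e)=W^{1+o(1)}$.
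\end{theorem}

\subsection{Gaussian boundary data}

\begin{lemma}\label{lem:gaussian}
Let $R\ge1/(1-\kappa)$, $M\ge1$, and $\eta\in(0,1)$. Let $\rho=\sum_jr_j\,e_j\otimes e_j$ be flat with $n\En(\rho)\le R^2$. For $m=(m_1,\dots,m_n)$ put $r_m\coloneqq\prod_ir_{m_i}$, and let $\zeta$ be the sum of those $r_m$ that exceed $1/M$. Then
\[
\frac{e^{-\kappa R}}{20R^2}\le\eta\Bigl(1+\sqrt{2\log(1/\eta)}\Bigr)+\sqrt\zeta+\sqrt{\frac{2\calH_1(\calL_d,\eta)}M}.
\]
\end{lemma}

\begin{proof}
Let $H$ be the nonnegative Neumann Laplacian on $Q$, and put $T_y\coloneqq e^{-y\sqrt H}$. If a bounded function $s$ on $Q$ is extended to $\RR^n$ by even reflections, then $u_s(\cdot,y)=T_ys$ on $Q$. Indeed, the Poisson kernel multiplies $e^{\mathrm i\pi m\cdot x}$ by $e^{-\pi y|m|}$.

Put $e_m(x)\coloneqq\prod_ie_{m_i}(x_i)$ and $G\coloneqq\sum_m\sqrt{r_m}\,\xi_me_m$, with independent standard Gaussian $\xi_m$. By flatness, $G(x)$ is standard Gaussian for almost every $x$. Let $s$ be the reflected extension of $\operatorname{sign}G$, and define $g\coloneqq(2R)^{-1}u_s(\cdot,1/R)$. By \eqref{eq:gradient}, $g\in\calL_d$. Its extension is $u_g(\cdot,y)=(2R)^{-1}T_{y+1/R}\,s$.

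The pair $(G(x),T_yG(x))$ is centered Gaussian for almost every $x$. Regressing its second component on the first gives
\[
\EE\langle T_ys,G\rangle=\EE\langle s,T_yG\rangle
=\sqrt{2/\pi}\,\EE\langle G,T_yG\rangle
=\sqrt{2/\pi}\sum_mr_m\langle e_m,T_ye_m\rangle
\ge\sqrt{2/\pi}\,e^{-yR}.
\]
The last step is Jensen's inequality for the convex decreasing function $\lambda\mapsto e^{-y\sqrt\lambda}$. It is applied to the mixture of the spectral measures of the $e_m$, whose mean is $\sum_mr_m\norm{\nabla e_m}_2^2=n\En(\rho)$. Integrating and keeping only $y\in[\kappa,\kappa+1/R]$, we obtain
\begin{equation}\label{eq:correlation}
\EE\int_Du_g(x,y)G(x)\dd x\dd y\ge\frac{\sqrt{2/\pi}}{2R^2}\,e^{-\kappa R-2}\ge\frac{e^{-\kappa R}}{20R^2}.
\end{equation}

Let $v_1,\dots,v_N$ be the centers of a minimal cover, clipped to $[-\frac12,\frac12]$. Put $\bar v_j\coloneqq\int_\kappa^1v_j(\cdot,y)\dd y$, so that $\norm{\bar v_j}_2\le1$, and let $b\coloneqq\sqrt{2\log(1/\eta)}$. For each outcome, some $j$ has $\norm{u_g-v_j}_{L^1(D)}\le\eta$, and $|u_g-v_j|\le1$. Hence
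\[
\int_Du_gG\le b\eta+\int_Q|G|\mathbf 1_{\{|G|>b\}}+\max_j\langle\bar v_j,G\rangle.
\]
The middle term has expectation at most $e^{-b^2/2}=\eta$. Write $G=G'+G''$, where $G''$ collects the terms with $r_m>1/M$. Then $\EE\norm{G''}_2\le\sqrt\zeta$. Each $\langle\bar v_j,G'\rangle$ is centered Gaussian with variance at most $1/M$, so their maximum has expectation at most $\sqrt{2\log N/M}$. Comparison with \eqref{eq:correlation} finishes the proof.
\end{proof}

\subsection{Tensor product approximation with a potential}

Let $V\in L^\infty([0,1])$ have mean zero. Let $\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $H_V$, with orthonormal eigenfunctions $\phi_j$. The min--max principle gives $|\lambda_j-\pi^2j^2|\le\norm V_\infty$ and $\lambda_0\le0$. For $m\in\NN_0^n$ put $\phi_m(x)\coloneqq\prod_i\phi_{m_i}(x_i)$. For $\tau_0>0$ with $\tau_0\norm V_\infty\le\frac12$, put
\[
b_j\coloneqq\tau_0^{-1}\log(1+\tau_0\lambda_j).
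\]

\begin{lemma}\label{lem:potential}
Let $R>0$, and let $\Pi$ be the orthogonal projection onto the span of the $\phi_m$ with $\sum_ib_{m_i}\le R^2$. For all $g\in\calB_d$, $y\ge\kappa$, and $a\in(0,\kappa)$,
\[
\norm{(1-\Pi)u_g(\cdot,y)}_{L^2(Q)}\le(1-a^2/\kappa^2)^{-1/2}\exp\Bigl(\frac{a^2}{2\tau_0}-aR\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $t>0$, put $f=P_tg$, and define $\tau$ by $1/\tau=1/t+1/\tau_0$. Then $1+\tau V\ge1-\tau/\tau_0=\tau/t$. Consider the positive form
\[
B(f_1,f_2)\coloneqq\sum_S\tau^{|S|}\int_Q\prod_{i\notin S}\bigl(1+\tau V(x_i)\bigr)\,\partial_Sf_1\,\partial_Sf_2\dd x.
\]
Applying the weak eigenvalue equation in one variable at a time gives $B(f,\phi_m)=\prod_i(1+\tau\lambda_{m_i})\langle f,\phi_m\rangle$, and likewise with $\phi_{m'}$ in place of $f$. We use Bessel's inequality for $B$, then $\tau\le t(1+\tau V)$, and then \eqref{eq:bessel}:
\begin{align*}
\sum_m\prod_i(1+\tau\lambda_{m_i})\langle f,\phi_m\rangle^2\le B(f,f)
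&\le\int_Q\prod_{i=1}^n\bigl(1+\tau V(x_i)\bigr)\sum_St^{|S|}|\partial_Sf|^2\dd x\\
&\le\int_Q\prod_{i=1}^n\bigl(1+\tau V(x_i)\bigr)\dd x=1.
\end{align*}
The potential costs nothing here because \eqref{eq:bessel} holds pointwise and $V$ has mean zero.

Since $\tau<\tau_0$, concavity of the logarithm gives $\log(1+\tau\lambda_j)\ge\tau b_j$. Also $\tau R^2/2+a^2/(2\tau)\ge aR$. Therefore
\[
\norm{(1-\Pi)P_tg}_2\le e^{-\tau R^2/2}\le\exp\Bigl(\frac{a^2}{2t}+\frac{a^2}{2\tau_0}-aR\Bigr).
\]
Put $t=y^2/\xi^2$ and average as in \eqref{eq:subordination}, using $\EE\,e^{a^2\xi^2/(2y^2)}=(1-a^2/y^2)^{-1/2}$.
\end{proof}

We now choose the parameters and round everything to integers. For the rest of the paper, put
\[
J\coloneqq\lceil d/\e\rceil,\qquad P\coloneqq J^2,\qquad\gamma\coloneqq2^{-P}J^{-3n}.
\]
Given $M\ge1$ and weights $\mu_{ij}>0$ for $1\le i\le d$ and $0\le j<J$, with $\sum_j\mu_{ij}\le1$ for each $i$, define
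\begin{equation}\label{eq:Lambda}
\Lambda\coloneqq\Bigl\{m\in\{0,\dots,J-1\}^d:\prod_{i=1}^d\mu_{i,m_i}\ge1/M\Bigr\}.
\end{equation}
The products sum to at most one, so $|\Lambda|\le M$.

\begin{lemma}\label{lem:model}
Under \eqref{eq:limit}, there are $M\le W^{1+o(1)}$, weights $\mu_{ij}$ as above, and univariate integer-valued step functions $Y_{ij}$, each bounded by $2^P$ and with at most $J^3$ steps, such that the following holds. For every $g\in\calB_d$ there are integers $c_m$ with $|c_m|\le2^P$ for which
\[
v(z)\coloneqq\gamma\sum_{m\in\Lambda}c_m\prod_{i=1}^dY_{i,m_i}(z_i)
\qquad\text{satisfies}\qquad\norm{u_g-v}_{L^2(D)}\le\e/2.
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,\frac12)$. It suffices to obtain $\log M\le((1-\delta)^{-5}+o(1))\log W$, since $\delta$ can then be sent slowly to zero. Implicit constants may depend on $\delta$, $\kappa$, and the sequence.

\medskip\noindent{\it Step 1. Parameters.}
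We choose $V,\tau_0,a,R$, and $\theta>0$ so that the bound of Lemma~\ref{lem:potential} is $o(\e)$ and
\begin{equation}\label{eq:count}
\theta R^2+n\log\Sigma\le\bigl((1-\delta)^{-5}+o(1)\bigr)\log W,\qquad\text{where }\Sigma\coloneqq\sum_{j\ge0}e^{-\theta b_j}.
\end{equation}
The series converges when $\theta\ge\tau_0$. In Cases~I and~II, take $a=(1-\delta)\kappa$ and $R=(1-\delta)^{-2}L/\kappa$, so that $R^2=(1-\delta)^{-4}n\alpha$. In both cases $V$ and $\tau_0$ will be fixed, and the error is $O(\e^{1/(1-\delta)})$.

In Case~I, take $V=0$, so that $b_0=0$, and fix $\tau_0$ with $b_1\ge(1-\delta)\pi^2$. Let $\theta=b_1^{-1}\log(1/\alpha)$, which tends to infinity. Dominated convergence gives $\Sigma=1+(1+o(1))\alpha$. Thus the left side of \eqref{eq:count} is at most $(1-\delta)^{-5}\pi^{-2}n\alpha\log(1/\alpha)+2n\alpha$, as required.

In Case~II, use \eqref{eq:dual} to fix $\theta$ and $V$ with $\theta\alpha_*+\log\tr e^{-\theta H_V}<h(\alpha_*)/(1-\delta)$. As $\tau_0\downarrow0$, each $b_j$ increases to $\lambda_j$, so $\Sigma$ decreases to $\tr e^{-\theta H_V}\ge1$. Fix $\tau_0$ with $\theta\alpha_*+\log\Sigma\le h(\alpha_*)/(1-\delta)$. Since $\log\Sigma\ge0$, \eqref{eq:count} follows.

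In Case~III, take $V=0$, $\tau_0=\theta=1/\alpha$, $a=\kappa/2$, and $R=C_1L/\kappa$. Here $a^2/(2\tau_0)=L^2/(8n)=O(L)$, so the error is $o(\e)$ for a large constant $C_1$. Moreover, $\theta R^2=C_1^2n$ and $\Sigma=\sum_j(1+\pi^2j^2/\alpha)^{-1}\le1+\sqrt\alpha$. This gives \eqref{eq:count}.

Set $\mu_{ij}=e^{-\theta b_j}/\Sigma$ for $i\le n$, set $\mu_{dj}=1/J$, and let $M=Je^{\theta R^2}\Sigma^n$. Then $\Lambda$ consists of the $m\in\{0,\dots,J-1\}^d$ with $\sum_{i\le n}b_{m_i}\le R^2$. By \eqref{eq:count} and \eqref{eq:negligible}, $M$ has the required size.

\medskip\noindent{\it Step 2. Truncation.}
Divide $[\kappa,1]$ into $J$ equal intervals, with indicators $Y_{dj}$ and left endpoints $y_j$. By \eqref{eq:gradient}, replacing $u_g$ by $\sum_jY_{dj}(y)u_g(x,y_j)$ causes an error $O(1/J)=o(\e)$. For $f=u_g(\cdot,y_j)$ and each $i\le n$,
\[
\sum_m\pi^2m_i^2\langle f,\phi_m\rangle^2\le\sum_m(\lambda_{m_i}+\norm V_\infty)\langle f,\phi_m\rangle^2\le\kappa^{-2}+2\norm V_\infty.
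\]
So the terms with $\max_im_i\ge J$ have total norm $O(\sqrt n/J)=o(\e)$. We discard them, together with the terms removed by $\Pi$.

\medskip\noindent{\it Step 3. Rounding.}
For $j<J$, let $\widetilde\phi_j$ be obtained by averaging $\phi_j$ over $J^3$ equal intervals and rounding to $J^{-3}\ZZ$. Since $\norm{\phi_j'}_2=O(J)$, the Poincar\'e inequality gives $\Vert\phi_j-\widetilde\phi_j\Vert_2=O(J^{-2})$. The linear map $\phi_j\mapsto\widetilde\phi_j$ on the span of these $J$ functions thus differs from the inclusion by $O(J^{-3/2})$ in operator norm. Its $n$th tensor power differs from the inclusion by $(1+O(J^{-3/2}))^n-1=o(\e)$.

Put $Y_{ij}=J^3\widetilde\phi_j$ for $i\le n$. Since $\Vert\widetilde\phi_j\Vert_2\le2$, we have $|Y_{ij}|\le2J^{9/2}\le2^P$. Finally, round the coefficients $\langle f,\phi_m\rangle\in[-1,1]$ to $2^{-P}\ZZ$. This causes an error of at most $2^{-P}J^d2^n=o(\e)$.
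\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

\begin{proof}
Since $|D|\le1$, we have $\calH_1(\calL_d,\e)\le\calH_p(\calG_d,\e)\le\calH_2(\calB_d,\e)$. Counting the coefficient vectors in Lemma~\ref{lem:model} gives $\calH_2(\calB_d,\e)\le(P+2)M\le W^{1+o(1)}$.

For the lower bound, fix $\delta\in(0,1)$ and apply Lemma~\ref{lem:gaussian} with $\eta=\e$ and $R=(1-\delta)L/\kappa$. The left side is $\e^{1-\delta}/(20R^2)$. So if $\zeta\le\e^2$, then $\calH_1(\calL_d,\e)\ge\e^2M$. The state may have energy up to $a\coloneqq(1-\delta)^2\alpha$. We regard $(r_m)$ as the law of a random index $m$ with independent coordinates.

In Case~I, take $\rho_a^{(1)}$, with smaller eigenvalue $r\sim a/\pi^2$, and let $M=r^{-(1-\delta)nr}$. The number $X$ of coordinates of $m$ that select $r$ is binomial with mean $nr$, and $r_m\le r^X$. The Chernoff bound gives $\zeta\le e^{-\delta^2nr/2}$. This is at most $\e^2$, because $nr$ has order $L^2$. Also $\log M\sim(1-\delta)^3\log W$.

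In Case~II, fix a maximizer $\rho$ for $h((1-\delta)^3\alpha_*)$, and let $M=e^{(1-\delta)n\Ent(\rho)}$. By concavity, $\Ent(\rho)\ge(1-\delta)^3h(\alpha_*)$. The variable $\log(1/r_m)$ is a sum of $n$ independent copies of a fixed nonnegative variable with mean $\Ent(\rho)$. The Chernoff bound for its lower tail gives $\zeta\le e^{-cn}$ for some $c>0$. This is at most $\e^2$, because $L=O(\sqrt n)$.

In Case~III, take $\rho_a^{(2)}$ and $M=(2j_a+1)^n$. Then $\zeta=0$ and $\log M\sim\log W$.

In all cases, \eqref{eq:negligible} gives $\log\calH_1(\calL_d,\e)\ge((1-\delta)^4-o(1))\log W$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Lower bounds for finite expressions}\label{sec:lower}

A real constant can hold arbitrarily many bits, so Theorem~\ref{thm:entropy} does not by itself bound the cost. We now limit how much of this information an expression can use.

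\begin{theorem}\label{thm:lower}
Under \eqref{eq:limit}, there is $g=g_{d,\e}\in\calL_d$ such that every finite expression $\Phi$ over $\calD_\sigma$ with $\norm{u_g-\Phi}_{L^1(D)}\le\e$ satisfies
\[
\Cost(\Phi)^2\bigl(q(\Phi)^2+\ell(\Phi)\bigr)\ge W^{1-o(1)}.
\]
\end{theorem}

\subsection{Counting sign patterns}

The \emph{pseudo-dimension} of a class of functions is the largest $N$ for which there are points $z_i$ and thresholds $t_i$ such that all $2^N$ patterns $(\mathbf 1_{\{\Phi(z_i)>t_i\}})_{i\le N}$ occur.

A Pfaffian chain of order $r$ and degree at most $4$ on $\RR^m$ is a list of analytic functions $f_1,\dots,f_r$ such that each first partial derivative of $f_j$ is a polynomial of degree at most $4$ in $x,f_1,\dots,f_j$. We use Khovanskii's bound \cite{Kh}, in the form of \cite[Corollary~3.3]{GV}. For such a chain, the common zero set in $\RR^m$ of finitely many polynomials of degree at most $4$ in $x,f_1,\dots,f_r$ has at most
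\begin{equation}\label{eq:khovanskii}
2^{r^2}C^m(Cm)^r
\end{equation}
connected components.

\begin{lemma}\label{lem:pdim}
Let $k\ge d$, $q\ge0$, and $\ell\ge1$ be integers. The class $\calF(k,q,\ell)$ of expressions over $\calD_\sigma$ on $D$ with $\Cost(\Phi)\le k$, $q(\Phi)\le q$, and $\ell(\Phi)\le\ell$ has pseudo-dimension at most $Ck^2(q^2+\ell)$.
\end{lemma}

\begin{proof}
Suppose that all patterns occur at $(z_i,t_i)_{i\le N}$, and choose one expression for each pattern. After a slight increase of the thresholds, no chosen expression has $\Phi(z_i)=t_i$. We may pad each expression to exactly $k$ gates, the last being the output. With the constants left unspecified, there are at most $(Ck^2)^k$ shapes. We fix a shape and count its patterns.

\medskip\noindent{\it Step 1. Tests.}
The \emph{tests} at $z_i$ are the denominators, the arguments of $\max\{0,\cdot\}$, $\sin$, and $\sigma$, and finally $\Phi(z_i)-t_i$. The \emph{regular intervals} of an argument of $\sin$ or $\sigma$ are $(l,l+1)$ for integers $-2^\ell\le l<2^\ell$. Those of any other test are $(-\infty,0)$ and $(0,\infty)$.

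Add an offset parameter, independent of $i$, to each test except the last. The constants and offsets form a vector $a\in\RR^w$, with $w=3k$ after adding unused coordinates. All operations are continuous on their open domains. So, choosing small offsets one after another, we can perturb each chosen vector until all its tests lie in regular intervals, without changing its pattern.

Let $c_{ij}(a)$ be the $j$th test at $z_i$. We take as its domain the open set on which all earlier tests at $z_i$ lie in regular intervals. It is analytic there. List the functions $\pm(c_{ij}-l)$, for integers $|l|\le2^\ell$, as $F_1,\dots,F_T$. Then $T\le CNk2^\ell$. For a chosen vector $a^*$, the statement that each test lies in the same regular interval as at $a^*$ has the form $F_\nu>0$ for $\nu\in I(a^*)$.

\medskip\noindent{\it Step 2. Reduction to $w$ equations.}
Choose $\eta_1,\dots,\eta_T>0$ smaller than all the numbers $F_\nu(a^*)$ with $\nu\in I(a^*)$, and such that no $w+1$ of the equations $F_\nu=\eta_\nu$ have a common solution. This is possible because a smooth image in $\RR^{w+1}$ of an open subset of $\RR^w$ has measure zero. Put
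\[
X(a^*)\coloneqq\{a:F_\nu(a)\text{ is defined and }F_\nu(a)\ge\eta_\nu\text{ for all }\nu\in I(a^*)\}.
\]
This set contains $a^*$, and the sets belonging to different patterns are disjoint. It is also closed. Indeed, if a limit point lies in the domain of $c_{ij}$, then it satisfies the inequalities for $c_{ij}$ by continuity, and so it lies in the domain of the next test.

Take a point of $X(a^*)$ at which the set $I_0\subseteq I(a^*)$ of indices with equality is maximal. Then $|I_0|\le w$. Let $Z(I_0)\coloneqq\{a:F_\nu(a)=\eta_\nu\text{ for }\nu\in I_0\}$. The set $X(a^*)\cap Z(I_0)$ is nonempty and closed in $Z(I_0)$. It is also open in $Z(I_0)$, because by maximality the other inequalities are strict on it. So $X(a^*)$ contains a connected component of $Z(I_0)$. The number of patterns is therefore at most the total number of components of the sets $Z(I_0)$ with $|I_0|\le w$. There are at most $(T+1)^w$ such sets.

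\medskip\noindent{\it Step 3. Components.}
The set $Z(I_0)$ involves at most $w$ partial evaluations of the expression. Fixing the regular intervals of their earlier tests splits it into at most $2^{(\ell+1)kw}$ pieces. For each piece, introduce variables for the arguments and values of all gates involved. With one further variable $s$ per test $c$, membership in a regular interval is expressed by $\pm cs^2=1$ or by $(c-l)(l+1-c)s^2=1$.

On a regular interval, the value $v$ of a gate $/$, $\max\{0,\cdot\}$, or $\sigma$ is determined by an equation of degree at most two. A sine gate on $(l,l+1)$ is described, with one more variable $t$, by
\[
c=l+2\arctan t,\qquad(1+t^2)v=(1-t^2)\sin l+2t\cos l.
\]
The functions $(1+t^2)^{-1}$ and $\arctan t$ of the sine gates, and the functions $2^c$ of the exponential gates, form a Pfaffian chain of order $r\le2qw$ on all of $\RR^m$, where $m\le Ck^2$. The piece is a projection of the resulting zero set. By \eqref{eq:khovanskii}, it has at most $2^{Ck^2(q^2+1)}$ components.

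Multiplying the counts gives $N\le3k\log_2N+Ck^2(q^2+\ell)$. Since $3k\log_2N\le N/2+Ck^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Haussler's bound \cite[Corollary~3]{Haussler}. A class of pseudo-dimension $N$ with values in an interval of length one has an $\e$-net of size at most $e(N+1)(2e/\e)^N$ in $L^1$ of any probability measure. Clipping to $[-\frac12,\frac12]$ increases neither the pseudo-dimension nor the distance to $u_g$ for $g\in\calL_d$.

Let $B\ge1$. The expressions with $\Cost(\Phi)^2(q(\Phi)^2+\ell(\Phi))\le B$ lie in at most $(B+1)^3$ classes $\calF(\max\{k,d\},q,\ell)$, each of pseudo-dimension at most $Cd^2B$. If they approximate every $u_g$ with $g\in\calL_d$ within $\e$, then $\calH_1(\calL_d,2\e)\le Cd^2LB$. By concavity of $h$, we have $\log W(d,2\e)\sim\log W(d,\e)$, so Theorem~\ref{thm:entropy} gives $\calH_1(\calL_d,2\e)\ge W^{1-o(1)}$. Now take $B=\calH_1(\calL_d,2\e)/(2Cd^2L)$ and use \eqref{eq:negligible}.
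\end{proof}

Lemmas~\ref{lem:gaussian} and~\ref{lem:pdim} remain valid for $\kappa=0$. In that case take the state $\rho^{(2)}_{4\pi^2}$, with $R=2\pi\sqrt n$, $M=3^n$, and $\e=d^{-2}$. The same proof gives $\Cost(\Phi)^2(q(\Phi)^2+\ell(\Phi))\ge3^d/d^5$ for some $g\in\calL_d$ and all large $d$. So if the slab touches the boundary, the lower bound is exponential already at polynomial accuracy.

\section{Matching constructions}\label{sec:upper}

Direct evaluation of the sum in Lemma~\ref{lem:model} takes about $M$ operations. We reduce this by storing many coefficients in each constant.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:limit} and fix $\vartheta\in(0,\frac12)$. For every $g\in\calB_d$ there are finite expressions $\Psi\colon\RR^d\to[-1,1]$ with $\norm{u_g-\Psi}_{L^2(D)}\le\e$ of each of the following kinds, with bounds uniform in $g$:
\begin{enumerate}[label=(\roman*)]
\item over $\Dalg$, with $\Cost(\Psi)\le W^{1/2+o(1)}$;
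\item over $\Dalg\cup\{\sin\}$, with a single sine gate, $\Cost(\Psi)\le(d/\e)^C$, and $\ell(\Psi)\le W^{1+o(1)}$;
\item over $\Dalg\cup\{\sin\}$, and also over $\Dalg\cup\{\sigma\}$, with $\Cost(\Psi)\le W^\vartheta$ and $\ell(\Psi)\le W^{1-2\vartheta+o(1)}$.
\end{enumerate}
\end{theorem}

\subsection{Evaluation of tensor product sums}

\begin{lemma}\label{lem:evaluation}
Let $\Lambda$ be as in \eqref{eq:Lambda} with $M\le2^P$, and let $F(Y)\coloneqq\sum_{m\in\Lambda}c_m\prod_iY_{i,m_i}$ with integers $|c_m|\le2^P$. Let $K,S\in[1,4M]$ be integers with $K^2S\ge2M$. There is a globally defined expression $\Xi$ with $|\Xi(Y)-F(Y)|\le1$ for all integer arrays $Y$ with $|Y_{ij}|\le2^P$, of each of the following kinds:
\begin{enumerate}[label=(\alph*)]
\item over $\Dalg$, with cost at most $KSP^C$;
\item over $\Dalg\cup\{\sin\}$, and also over $\Dalg\cup\{\sigma\}$, with cost at most $KP^C$ and with phase length at most $SP^C$ on all real inputs. If $K=1$, the first of these has a single sine gate.
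\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1. Splitting the indices.}
Regard $m$ as a word. Give the letter $j$ in position $i$ the integer weight $w_{ij}\coloneqq\lceil d\log_2(1/\mu_{ij})\rceil\ge0$, and add weights along words. Since $\sum_j2^{-w_{ij}/d}\le1$, at most $t$ words on a given interval of positions have weight at most $d\log_2t$. Every $m\in\Lambda$ has weight at most $d\log_2(2M)$.

Cut off the shortest prefix of $m$ of weight at least $d\log_2K$, or all of $m$ if there is none. Do the same to the remainder. This splits $m$ into three blocks, and the third has weight at most $d\log_2S$. Group the terms of $F$ by the positions of the two cuts. There are at most $(d+1)^2$ groups. Within a group, each of the first two blocks takes at most $JK$ values, since it is empty or has weight below $d\log_2K$ once its last letter is removed. If $K=1$, these two blocks are empty and there is only one group.

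The terms of one group sum to
\[
F_0=\sum_{a,b,e}c_{abe}A_aB_bG_e.
\]
Here $A_a$ and $B_b$ are the monomials of the first two blocks, numbered from $1$. The $G_e$ are the monomials of all words of weight at most $d\log_2S$ on the third interval, numbered lexicographically from $0$, so that $e<S$. Triples that do not come from the group have coefficient zero. All $A_a$ and $B_b$ are computed with $O(dJK)$ gates.

\medskip\noindent{\it Step 2. Packing.}
Put $\Gamma\coloneqq2^{3P^2}$ and $\omega\coloneqq\Gamma^{-4}$. The number $G\coloneqq\sum_eG_e\omega^{-e}$ can be computed with $P^C$ gates. To see this, let $G^{i,t}$ be the corresponding sum over the words on $\{i,\dots,d\}$ of weight at most $t$, for integers $0\le t\le d\log_2S$. Then $G^{d+1,t}=1$ and
\[
G^{i,t}=\sum_{j:\,w_{ij}\le t}\omega^{-N(i,t,j)}\,Y_{ij}\,G^{i+1,\,t-w_{ij}},
\]
where $N(i,t,j)$ counts those of the words whose first letter is smaller than $j$.

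With $O(JK)$ further gates we compute
\[
R_0\coloneqq G\sum_aA_a\Bigl(\sum_{b,e}c_{abe}\,\omega^{2Sb+1+e}\Bigr),
\]
since the inner sums are constants. Expanding formally in $\omega$ gives $R_0=\sum_{\nu\ge1}\Delta_\nu\omega^\nu$, where $\Delta_\nu$ is the sum of the terms $c_{abe}A_aG_{e'}$ with $2Sb+1+e-e'=\nu$. This is an integer, and $|\Delta_\nu|\le M2^{P(d+1)}\le\Gamma$. Since $|e-e'|<S$, we have $\Delta_{2Sb+1}=\sum_{a,e}c_{abe}A_aG_e$. Hence
\[
F_0=\sum_bB_b\,\Delta_{2Sb+1}.
\]
Put $R_b\coloneqq\sum_{\nu\ge1}\Delta_{2Sb+\nu}\,\omega^\nu$. Then, for $b\ge1$,
\begin{equation}\label{eq:digits}
|R_{b-1}|,|R_b|\le2\Gamma\omega,\qquad|R_b/\omega-\Delta_{2Sb+1}|\le2\Gamma\omega,\qquad\omega^{-2S}R_{b-1}-R_b\in\ZZ.
\end{equation}

\medskip\noindent{\it Step 3. Removing integer parts.}
To pass from $R_{b-1}$ to $R_b$, we must compute $x-N$ from $x$, where $N$ is an integer with $|x-N|\le\frac18$ and $|N|<\omega^{-2S}\eqqcolon2^{j_0}$.

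Over $\Dalg$, let $\chi(t)\coloneqq\min\{1,\max\{0,2t+\frac32\}\}$. Add $2^{j_0}$ to $x$, and then replace $x$ by $x-2^j\chi(x-2^j)$ for $j=j_0,\dots,0$. This removes the binary digits of $N+2^{j_0}$ exactly, with $O(SP^2)$ gates. With $\sigma$, the identity $\sigma(2x+2^{j_0+1}+\frac12)=2(x-N)+\frac12$ does the same with $O(1)$ gates.

With the sine, put $\Theta(x)\coloneqq x-\sin(2\pi x)/(2\pi)$. Then
\[
|\Theta(x)-N|\le\tfrac16(2\pi)^2|x-N|^3\le|x-N|^2.
\]
So $x-\Theta^{\circ t}(x)$ differs from $x-N$ by at most $|x-N|^{2^t}$. Define $\widetilde R_0=R_0$, and $\widetilde R_b=x-\Theta^{\circ t}(x)$ with $x=\omega^{-2S}\widetilde R_{b-1}$. Take $t=O(P)$ such that $8^{-2^t}\le\omega^{2SJK+2}$. By induction, $|\widetilde R_b-R_b|\le8^{-2^t}\sum_{i<b}\omega^{-2Si}\le\omega^2$ for $b\le JK$, and each $x$ is within $2\Gamma\omega+\omega^2\le\frac18$ of the correct integer. If $K=1$, only $b=1$ occurs. We then take $t=1$, which gives $|\widetilde R_1-R_1|\le R_1^2\le4\Gamma^2\omega^2$.

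In both versions of (b), all arguments of $\sin$ or $\sigma$ lie in $[-2^{j_0+3},2^{j_0+3}]$ on the stated inputs. We clip them to this interval, so that the phase length is $O(SP^2)$ on all real inputs.

\medskip\noindent{\it Step 4. Error.}
In every version we have computed numbers $\widetilde R_b$ with $|\widetilde R_b-R_b|\le4\Gamma^2\omega^2$. By \eqref{eq:digits}, $|\widetilde R_b/\omega-\Delta_{2Sb+1}|\le6\Gamma^2\omega$. Also $\sum_b|B_b|\le J^d2^{Pd}\le\Gamma$. Thus $\sum_bB_b\widetilde R_b/\omega$ is within $6/\Gamma$ of $F_0$. Adding the groups gives $\Xi$, with error at most $6(d+1)^2/\Gamma\le1$ and with the stated cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $v$ from Lemma~\ref{lem:model}. After enlarging $M$ and adding zero coefficients, we may assume $M\ge W$. By \eqref{eq:negligible}, $M\le2^P$ and $P=W^{o(1)}$.

Replace each $Y_{ij}$ by a continuous piecewise linear function that agrees with it except near its jumps. We make the exceptional subset of $D$ have measure at most $\e^2/64$. All these functions together cost $O(dJ^4)=o(P^3)$ gates from $\Dalg$. Let $\Psi(z)$ be $\gamma\,\Xi(Y(z))$ clipped to $[-1,1]$. Off the exceptional set, $|u_g-\Psi|\le|u_g-v|+\gamma$, and on it $|u_g-\Psi|\le2$. Hence $\norm{u_g-\Psi}_{L^2(D)}\le\e/2+\gamma+\e/4\le\e$.

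For (i), use Lemma~\ref{lem:evaluation}(a) with $S=1$ and $K=\lceil\sqrt{2M}\rceil$. For (ii), use part (b) with $K=1$ and $S=\lceil2M\rceil$. For (iii), use part (b) with $K=\lfloor W^\vartheta P^{-C-3}\rfloor$ and $S=\lceil2M/K^2\rceil$, where $C$ is the constant of that lemma.
\end{proof}

\subsection{Optimal cost and phase length}

\begin{corollary}\label{cor:sharp}
Assume \eqref{eq:limit}, let $p\in[1,2]$, and let $\calL_d\subseteq\calG_d\subseteq\calB_d$. For approximation of $u_g$ within $\e$ in $L^p(D)$, the following hold in the worst case over $g\in\calG_d$.
\begin{enumerate}[label=(\roman*)]
\item The least cost over $\Dalg$ is $W^{1/2+o(1)}$.
\item For each sufficiently large fixed $c$, the least phase length at cost at most $(d/\e)^c$ is $W^{1+o(1)}$, over $\calD_0$ and over $\calD_\sigma$.
\item The least phase length at cost at most $W^\vartheta$ is $W^{1-2\vartheta+o(1)}$. This holds for fixed $\vartheta\in(0,\frac14)$ over $\calD_0$ and $\calD_\sigma$, and for fixed $\vartheta\in(0,\frac12)$ over $\Dalg\cup\{\sigma\}$.
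\end{enumerate}
For fixed $p\in(2,\infty)$, all three lower bounds remain valid, and the upper bounds in (i) and (ii) hold with $W^{p^2/4}$ in place of $W$.
\end{corollary}

\begin{proof}
The upper bounds for $p\le2$ are Theorem~\ref{thm:upper}. The lower bounds for all $p\ge1$ follow from Theorem~\ref{thm:lower}. In (i), $q=0$ and $\ell=1$. In (ii), $q\le\Cost\le W^{o(1)}$. In (iii), either $q=0$, or $\Cost^2q^2\le W^{4\vartheta}$ with $4\vartheta<1$.

For $p>2$, apply Theorem~\ref{thm:upper} with accuracy $\e'=(\e/2)^{p/2}$. Since $|u_g-\Psi|\le2$, the $L^p$ error is at most $\e$. Concavity of $h$ gives $W(d,\e')\le W(d,\e)^{p^2/4+o(1)}$.
\end{proof}

\section{Conclusion}

The polynomial bound of \cite[Theorem~7.1]{LY} fails if the sine is removed, or if its arguments are limited to $\exp(\operatorname{poly}(d,1/\e))$. This happens already at accuracy $1/d$, for $1$-Lipschitz data, and with arbitrary real constants. For $p\in[1,2]$ and $\log(1/\e)=O(d)$, the single quantity $W$ determines three exponents as $\e\to0$: those of the entropy, of the cost with arithmetic and ReLU, and of the phase length at polynomial cost. The exact exponents for $p>2$ remain open. So does the question whether the exponential can lower the cost below $W^{1/2}$ when sine arguments are bounded. Our lower bound loses there through the factor $2^{r^2}$ in \eqref{eq:khovanskii}.

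\begin{thebibliography}{99}
\bibitem{BMM} P.~L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998).
\bibitem{DLS} S. Du, T. Le, and S.~N. Stechmann. Second scaling regime in high-dimensional function approximation and curse of dimensionality. arXiv:2611.21566.
\bibitem{GV} A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, Kluwer, 2004, 211--250.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18 (1995).
\bibitem{GH} P. Grohs and L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. \emph{IMA J. Numer. Anal.} 42 (2022).
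\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69 (1995).
\bibitem{Holevo} A.~S. Holevo. \emph{Quantum Systems, Channels, Information}. De Gruyter, 2012.
\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54 (1997).
\bibitem{Kh} A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{KMU} T. K\"uhn, S. Mayer, and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. \emph{SIAM J. Numer. Anal.} 54 (2016).
\bibitem{LSYZ} B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.
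\bibitem{LiangYang} S. Liang and H. Yang. Finite expression method for solving high-dimensional partial differential equations. arXiv:2206.10121.
\bibitem{LY} Z.~H. Liu and H. Yang. Finite expression approximation of high-dimensional PDEs without the curse of dimensionality. arXiv:2609.32229.
\bibitem{MX} T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357.
\bibitem{MO} J.~E. Mazo and A.~M. Odlyzko. Lattice points in high-dimensional spheres. \emph{Monatsh. Math.} 110 (1990).
\bibitem{MP} F. M\'ehats and O. Pinaud. An inverse problem in quantum statistical physics. \emph{J. Stat. Phys.} 140 (2010).
\bibitem{Mermin} N.~D. Mermin. Thermal properties of the inhomogeneous electron gas. \emph{Phys. Rev.} 137 (1965).
\bibitem{PS} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2 (1973).
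\bibitem{SYZ} Z. Shen, H. Yang, and S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. arXiv:2107.02397.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958).
\bibitem{Voz} A. Vozmishchev. Description complexity bounds for analytic approximations of Lipschitz functions. arXiv:2610.14893.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{Wehrl} A. Wehrl. General properties of entropy. \emph{Rev. Mod. Phys.} 50 (1978).
\bibitem{Yar18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Yar21} D. Yarotsky. Elementary superexpressive activations. \emph{ICML}, 2021.
\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. \emph{NeurIPS}, 2020.
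\end{thebibliography}

\end{document}
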